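# Limits of Depth in Willems' Fundamental Lemma for Nonlinear Systems with Bounded Diverging Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** For nonlinear systems with a Koopman linear embedding, a deep and rich enough trajectory library predicts exactly, without lifting functions. We ask how much of this survives when no embedding exists. We consider Lipschitz systems with $p$ outputs on a compact invariant set and append $s$ Lipschitz lifting functions. We measure the worst-case error in predicting all $p+s$ signals linearly from a past known to within $\sigma$. Suppose that $p$ pairs of exponentially diverging trajectories have independent output responses. For $s=0$, the error then exceeds a positive constant at every depth and width, even without noise. For any $s$, it is at least of order $\sigma^{s/(p+s)}$, up to a logarithm. When the input enters the output linearly, we attain this exponent for each $s\ge1$ with a fixed dictionary and depth $O(\log(1/\sigma))$. Finally, we consider a stable controllable linear system driven polynomially by a scalar polynomial map with a repelling periodic point, with the full state measured. There, one Lipschitz lifting function removes the error floor, but no finite set of polynomials does.

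## I. Introduction

Linear predictors for nonlinear systems are attractive because they keep predictive control convex. Koopman methods obtain them by adding functions of the state [3]. Methods based on Willems' fundamental lemma [2] obtain them by adding past samples.

Shang, Cortés and Zheng [1] proved that past samples can replace lifting functions entirely when a Koopman linear embedding exists. It suffices that the library be exciting and that the initial trajectory be as long as the order of the embedding. Later work characterized the systems that have state-inclusive embeddings [4], treated a small embedding residual as noise [5], and identified a bias caused by the linear input channel [6]. Multiple limit sets obstruct continuous one-to-one embeddings under compactness and countability assumptions [7]. These results leave open whether the error tends to zero as the library becomes deeper.

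That question has a classical answer for stationary signals in mean square. Koltai and Kunde [8] use Szegő's theorem to decide it for a scalar observable of a measure-preserving map. Wiener and Masani [9] give the determinant of the error covariance for vector processes. Chen, Karlsson and Georgiou [10], building on [11], show that a rank-deficient vector process can be perfectly predictable in just one direction of time. Stationary theory does not see transients, however. In our bistable example, every invariant measure of the unforced system is carried by three equilibria, so the mean-square error is zero.

In this paper, we prove three worst-case results that need no invariant measure.

1. Bounded trajectories that separate exponentially give lower bounds valid at every depth and width (Theorem 1).
2. For input-affine outputs, an explicit dictionary of any size $s\ge1$ attains the exponent $s/(p+s)$ (Theorem 2). This matches Theorem 1 under a rank condition.
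3. For polynomial systems structured like the example of [1], a repelling periodic point defeats every polynomial dictionary (Theorem 3).

The determinant step in Theorem 1 is modeled on [9]. The idea that a look-ahead channel can make a signal predictable is the time reversal of that in [10]. Our filter uses powers of an algebraic unit, in imitation of Perron's badly approximable linear forms [12].

Section II formulates the problem, and Section III contains the results. Section IV applies them to an example, and Section V concludes.

*Notation:* $\|\cdot\|$ is the maximum norm of a vector or the maximum absolute row sum of a matrix. The variable $z$ is the delay. For $P(z)=\sum_iP_iz^i$, we set $(P*w)_k=\sum_iP_iw_{k-i}$ and $\|P\|_*=\sum_i\|P_i\|$. We write $w_{i:j}=\mathrm{col}(w_i,\dots,w_j)$. The constant $K$ may change from line to line.

## II. Preliminaries and Problem Statement

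### A. Systems, dictionaries and libraries

We study
$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k,u_k)\in\mathbb R^p. \tag{1}$$
Throughout, states and inputs lie in compact sets $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$, with $0\in\mathcal U$ and $f(\mathcal X\times\mathcal U)\subseteq\mathcal X$. The maps $f,h$ are Lipschitz. We put $f_0=f(\cdot,0)$ and $h_0=h(\cdot,0)$. A trajectory is *complete* if it is defined for all $k\in\mathbb Z$.

A *dictionary of size* $s\ge0$ is a Lipschitz map $\phi:\mathcal X\to\mathbb R^s$. It defines the augmented output
$$v_k=\mathrm{col}(y_k,\phi(x_k))\in\mathbb R^q,\qquad q=p+s.$$
A library consists of $l$ trajectories of length $L=T+N$, where $T$ is the length of the initial trajectory and $N$ is the horizon. The columns of $U_{\rm d}$ hold their inputs. The columns of $V_{\rm P}$ and $V_{\rm F}$ hold their first $T$ and last $N$ augmented outputs.

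### B. Ambiguity of the data-driven representation

The representation in [1, Theorem 3] has $s=0$. It solves $U_{\rm d}g=u$, $V_{\rm P}g=v_{\rm ini}$ and predicts $V_{\rm F}g$. With an embedding of order at most $T$, it is exact because $U_{\rm d}g=0$ and $V_{\rm P}g=0$ force $V_{\rm F}g=0$ [1, Lemma 2]. We measure the failure of this implication.

**Definition 1 (Ambiguity).** For $\sigma\ge0$, let
$$\Delta_T(\sigma)=\sup\{\|V_{\rm F}g\|:\ U_{\rm d}g=0,\ \|V_{\rm P}g\|\le\sigma,\ \|g\|_1\le1\}, \tag{2}$$
where the supremum also runs over libraries of all widths.

Call a library *$\gamma$-rich* if every trajectory of length $L$ is a combination of its columns with $\|g\|_1\le\gamma$. The next lemma, proved in Appendix B, relates (2) to prediction errors.

**Lemma 1.**

1. Every linear predictor of $v_{\rm F}$ from $(u,v_{\rm ini})$ has worst-case error at least $\Delta_T(\sigma)$ when $v_{\rm ini}$ may be perturbed by up to $\sigma$.
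2. An $l$-rich library of width $l\le(m+q)L$ exists.
3. For a $\gamma$-rich library, the constraints
$$U_{\rm d}g=u,\qquad \|V_{\rm P}g-v_{\rm ini}\|\le\sigma,\qquad \|g\|_1\le2\gamma$$
are feasible for every trajectory. The supremum of $\|V_{\rm F}g-v_{\rm F}\|$ over trajectories and feasible $g$ lies between $\Delta_T(\sigma)$ and $(1+2\gamma)\Delta_T(\sigma)$.

### C. Problem statement

With a Koopman linear embedding and $s=0$, we have $\Delta_T(\sigma)=O(\sigma)$ at a finite depth. We ask how small $\inf_T\Delta_T(\sigma)$ can be without one, and how this depends on the dictionary.

Two conventions delimit the results. The lifting functions must themselves be predicted, as in any closed Koopman model. Also, the lower bounds concern linear predictors and the feasible set in Lemma 1. They do not cover nonlinear rules for selecting one feasible $g$.

## III. From Diverging Trajectories to the Limits of Depth

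### A. Lower bounds at every depth

**Definition 2 (Divergence rank).** A *diverging pair* consists of two complete trajectories with the same input such that $\|x_k-x_k'\|\le K\mu^k$ for some $\mu>1$ and all $k\le0$. Its *response* is
$$\sum_{k\in\mathbb Z}(y_k-y_k')z^k,\qquad 1/\mu<|z|<1.$$
The *divergence rank* $r\le p$ is the largest number of diverging pairs whose responses are linearly independent at some common point $z$.

The series converges because the separation is exponentially small in the past and bounded in the future. The following result, proved in Appendix B, shows that such pairs are common.

**Proposition 1.** Suppose $f_0$ is $C^1$ near an equilibrium in the interior of $\mathcal X$, and its Jacobian there has an eigenvalue of modulus greater than one. Then $r\ge1$ if $y=x$. Moreover, $r=p$ for all $h_0$ in an open dense set of Lipschitz maps.

**Theorem 1.** Suppose (1) has divergence rank $r\ge1$. There is $c>0$, depending only on the system, such that the following hold for all $T,N\ge1$.

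1. If $r=p$ and $s=0$, then $\Delta_T(0)\ge c$.
2. For every dictionary with Lipschitz constant $\Lambda$ and every $0<\sigma\le1$,
$$\Delta_T(\sigma)+\sigma\ \ge\ \frac\sigma2\Big(\frac{c}{\sigma\ell}\Big)^{r/(p+s)},\qquad \ell=\log\frac{3+\Lambda}{\sigma}. \tag{3}$$

For $r=p$, the right side of (3) has order $\sigma^{s/(p+s)}$ up to a logarithm. For any $r\ge1$, no fixed dictionary recovers the rate $O(\sigma)$ of [1].

The proof uses two lemmas. The first is the standard duality of optimal recovery [13].

**Lemma 2.** Let $\delta=\Delta_T(\sigma)$. There is $P(z)=I-\sum_{i=1}^TR_iz^i$ with $\sigma\|[R_1\ \cdots\ R_T]\|\le\delta$ such that
$$\sup_k\|(P*(v-v'))_k\|\le2\delta$$
for any two complete trajectories with the same input.

*Proof.* Consider the vectors $\frac12(v-v')_{0:T}$ arising from two trajectories with the same input. They form a bounded symmetric set, so the gauge $|\cdot|$ of its convex hull is a norm on its span. Prolong these trajectories with zero inputs. For $\sigma>0$, (2) then gives
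$$\|w_T\|\le\delta\max\{|w|,\ \|w_{0:T-1}\|/\sigma\}$$
on the span. By the Hahn–Banach theorem, each entry of $w_T$ equals $\mathcal L(w)+a^{\mathsf T}w_{0:T-1}$, where the dual norm of $\mathcal L$ and $\sigma\|a\|_1$ sum to at most $\delta$.

For $\sigma=0$, extend that entry from the subspace $\{w_{0:T-1}=0\}$ to a functional $\mathcal L$ of norm at most $\delta$. The difference depends only on $w_{0:T-1}$, so the same decomposition holds. In both cases, take the vectors $a^{\mathsf T}$ as the rows of $[R_T\ \cdots\ R_1]$. ∎

**Lemma 3.** Let $W$ be a square matrix function, holomorphic on $1/\mu<|z|<1$, with $\det W\not\equiv0$. There is $K$ such that every matrix function $P$ holomorphic on the unit disc satisfies
$$\|P(0)\|\le K\sup_k\|E_k\|,\qquad\text{where } PW=\sum_kE_kz^k.$$

*Proof.* Choose $1/\mu<t_0<t_1<1$ with $W$ invertible on $|z|=t_1$. Put $\varepsilon=\sup_k\|E_k\|$ and $\Pi=\max_{|z|=t_1}\|P(z)\|$. The maximum principle and Cauchy's estimate on $|z|=t_0$ give $\|E_k\|\le K_0\Pi t_0^{-k}$. Writing $P=(PW)W^{-1}$ on $|z|=t_1$, we obtain for every integer $J\ge0$
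$$\Pi\le K_1\Big(\frac{\varepsilon t_1^{-J}}{1-t_1}+K_0\Pi\sum_{k>J}(t_0/t_1)^k\Big).$$
Here $K_0,K_1$ depend only on $W$. Fix $J$ so that the second term contributes at most $\Pi/2$. Then $\|P(0)\|\le\Pi\le K\varepsilon$. ∎

**Proof of Theorem 1.** Fix $r$ pairs as in Definition 2, with a common $\mu$. Let $W(z)$ be the $q\times r$ matrix whose columns are the series $\sum_k(v_k-v_k')z^k$ of these pairs. Its first $p$ rows contain an $r\times r$ minor $D(z)\not\equiv0$, which does not depend on the dictionary. Take $P$ and $\delta$ from Lemma 2.

In the first statement $W$ is square. Lemma 3 gives $1\le2pK\delta$, as required.

For the second statement, put $G=1+\delta/\sigma$. The absolute values of all coefficients in any row of $P$ sum to at most $G$. Each pair satisfies $\|v_k-v_k'\|\le K(1+\Lambda)\mu^k$ for all $k\in\mathbb Z$. The coefficients of $PW$ therefore obey
$$\|E_k\|\le\min\{2r\delta,\ KG(1+\Lambda)\mu^k\}\le K\sigma G\min\{1,e^\ell\mu^k\}.$$
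Let $t=\mu^{-1/(2\ell)}$, which lies in $[\mu^{-1/2},1)$. Splitting the sum at $k=-\ell/\log\mu$ gives
$$\sum_k\min\{1,e^\ell\mu^k\}\,t^k\le e^{1/2}\Big(\frac1{1-t}+\frac1{1-\mu^{-1/2}}\Big)\le K\ell.$$
Hence $\|PW\|\le K_1\ell\sigma G$ on $|z|=t$, with $K_1$ depending only on the system.

Let the columns of $J$ be the $q-r$ coordinate vectors whose rows are not used in $D$. Then $\det[W\ \ J]=\pm D$. The matrix $[\,PW/(K_1\ell\sigma)\ \ \ PJ\,]$ has norm at most $2G$, so
$$|\det P(z)|\,|D(z)|\le(K_1\ell\sigma)^r(2G)^q,\qquad |z|=t.$$
Take logarithms and average over this circle. The mean of $\log|\det P|$ is nonnegative because $P(0)=I$. The mean of $\log|D|$ is a finite convex function of $\log t$ on a bounded interval, so it is at least some constant $-K_2$. Thus $(2G)^q\ge e^{-K_2}(K_1\ell\sigma)^{-r}$, which is (3). ∎

### B. A dictionary that attains the exponent

We call the output *input-affine* if, for each $k$, the difference $y_k-h_0(f_0^k(x_0))$ is a linear function of $u_0,\dots,u_k$ that does not depend on $x_0$. This is the output version of the input-affine prediction property of [4]. It holds whenever a Koopman linear embedding exists, and it places no restriction on the unforced dynamics.

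**Theorem 2.** Suppose the output of (1) is input-affine, and let $s\ge1$. There is a dictionary of size $s$ with the following property. For every $N$ there is $K$ such that
$$\Delta_T(\sigma)\le K\sigma^{s/(p+s)}\log^{N-1/2}(1/\sigma) \tag{4}$$
whenever $0<\sigma\le1/2$ and $T\ge K\log(1/\sigma)$.

When $r=p$, Theorem 1 shows that no dictionary of size $s$ has a larger exponent. Taking $\sigma=e^{-T/K}$ shows that a single lifting function makes $\Delta_T(0)$ decay exponentially in $T$, however many outputs there are. By Lemma 1, a library of width $O(\log(1/\sigma))$ realizes (4) with one more logarithmic factor.

We need the following filter, whose construction is in Appendix A.

**Lemma 4.** Let $s\ge1$ and $0<\epsilon<1$. There are $\rho>1$ and real $s\times p$ matrices $C_i$ with $\|C_i\|=O(\epsilon^i)$ such that
$$S(z)=\mathrm{col}\Big(I_p,\ \sum_{i\ge0}C_iz^{-i}\Big)$$
has the following property. For every $N$ there is $K$ such that, for each $j\ge1$, some real $q\times q$ matrix polynomial $P^{(j)}=I+O(z^N)$ of degree at most $Kj$ satisfies
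$$\|P^{(j)}\|_*\le Kj^{N-1/2}\rho^{pqj},\qquad \|P^{(j)}S\|_*\le Kj^{N-1/2}\rho^{-sqj}. \tag{5}$$

**Proof of Theorem 2.** Choose $\epsilon<1$ with $\epsilon\,\mathrm{Lip}(f_0)<1$, and set
$$\phi(x)=\sum_{i\ge0}C_i\,h_0(f_0^i(x)).$$
The series converges in the Lipschitz norm.

Take a library and a vector $g$ admissible in (2), with state trajectories $x^1,\dots,x^l$. Let $\bar v_k$ be the $g$-combination of the augmented outputs, and put
$$\bar y_k=\sum_{a=1}^lg_a\,h_0(f_0^k(x_0^a)),\qquad k\ge0.$$
Then $\|\bar y_k\|\le\max_{\mathcal X}\|h_0\|$.

The quantity $h_0(f_0^i(x_k^a))$ is the output at time $k+i$ when the input of trajectory $a$ is set to zero from time $k$ on. Since $U_{\rm d}g=0$, the linear input terms cancel, and its $g$-combination is $\bar y_{k+i}$. Likewise, the combination of the outputs at time $k$ is $\bar y_k$. Hence $\bar v_k=(S*\bar y)_k$ for $0\le k<L$.

Let $T\ge\deg P^{(j)}$ and $T\le k<T+N$. Since $P^{(j)}=I+O(z^N)$,
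$$\bar v_k=\big((P^{(j)}S)*\bar y\big)_k-\sum_{i\ge N}P^{(j)}_i\bar v_{k-i}.$$
Every sample in the last sum belongs to the initial window. Therefore
$$\|\bar v_k\|\le Kj^{N-1/2}\big(\rho^{-sqj}+\sigma\rho^{pqj}\big).$$
The choice $j=\lceil\log(1/\sigma)/(q^2\log\rho)\rceil$ gives (4). ∎

**Remark 1.** The dictionary uses $f_0$ and $h_0$, but it is fixed before $\sigma$ and $N$. This is the main difficulty. If $N=1$, $p$ divides $s$, and the dictionary may depend on $\sigma$, then the functions $\sigma^{ip/q}h_0\circ f_0^i$, $1\le i\le s/p$, already reach the exponent.

**Remark 2.** Some instability is needed in Theorem 1. Suppose the output is input-affine and the functions $h_0\circ f_0^k$ are equicontinuous. By the Arzelà–Ascoli theorem, two of them, at least $N$ steps apart, are arbitrarily close. Copying an old sample then shows that $\inf_T\Delta_T(\sigma)\le\sigma$ with $s=0$.

### C. A special case: Polynomial dictionaries

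Theorem 2 raises the question of whether a standard dictionary would also remove the floor. Consider
$$x_{1,k+1}=\theta(x_{1,k}),\qquad x_{2,k+1}=Ax_{2,k}+\nu(x_{1,k})+Bu_k,\qquad y_k=x_k, \tag{6}$$
on $\mathcal X=\mathcal I\times\mathcal X_2$. Here $\mathcal I\subset\mathbb R$ is a nondegenerate compact interval, and $\theta,\nu$ are polynomial. This output is input-affine, so Theorem 2 applies.

**Theorem 3.** Suppose that $A$ is Schur stable, $(A,B)$ is controllable, $0$ is interior to $\mathcal U$, and $\theta$ has a repelling periodic point in $\mathcal I$. Then $\inf_T\Delta_T(0)>0$ for every polynomial dictionary, of any size and degree.

The proof is in Appendix A. It shows that the responses of polynomials in $x_1$ satisfy no linear relations beyond those caused by composition with $\theta$. Lemma 3 then applies.

## IV. An Example

The system simulated in [1] is (6) with
$$\theta(x_1)=0.99x_1,\qquad x_{2,k+1}=0.9x_{2,k}+x_{1,k}^2+x_{1,k}^3+x_{1,k}^4+u_k,\qquad |u_k|\le5.$$
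It has an embedding of order five, and $T=4$ is exact without lifting. We change only the first equation, to
$$\theta(x_1)=1.01x_1-0.01x_1^3.$$
The set $\mathcal X=[-1,1]\times[-80,80]$ is invariant. The map $\theta$ is an increasing homeomorphism of $[-1,1]$ with a repelling fixed point at zero.

Let $\eta_k>0$ be its complete orbit with $\eta_0=1/2$. Then $\eta_k\le1.0075^k/2$ for $k\le0$. Pair the bounded zero-input trajectories over $\eta$ and $-\eta$ with the origin. Writing $Q_i=\sum_k\eta_k^iz^k$, their responses are
$$\mathrm{col}\Big(\pm Q_1,\ \frac{z}{1-0.9z}(Q_2\pm Q_3+Q_4)\Big).$$
Their determinant is $2zQ_1(Q_2+Q_4)/(1-0.9z)$, which is positive for positive $z$ in the annulus. Hence $r=p=2$, and the theorems give three conclusions.

- With no dictionary, or with any polynomial dictionary, the noise-free error has a positive floor independent of depth and width.
- With one suitable Lipschitz lifting function, it decays exponentially with depth.
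- With $s\ge1$ Lipschitz lifting functions, the best noise exponent is exactly $s/(s+2)$.

We have not evaluated the constants, and the floor may be very small for such a slow instability.

## V. Conclusions

The dictionary-free representation of [1] does not extend, even in the limit of infinite depth, to systems of full divergence rank. When their outputs are input-affine, $s$ lifting functions yield the optimal exponent $s/(p+s)$. For the systems in Theorem 3, polynomial lifting functions never remove the floor. The logarithmic factors in (3) and (4) do not match, and Theorem 3 remains open when the autonomous part has dimension two or more.

## Appendix

### A. Technical proofs

#### 1) Proof of Lemma 4

*Step 1: A map from an annulus to the disc.* Fix $\rho>4/\epsilon$. Put $a=\rho^{-s}$, $b=\rho^p$, $\alpha=a^q$ and $\beta=b^{-q}$. Then $a^pb^s=1$ and $\alpha,\beta<1/16$. On $a^2<|\xi|<b^2$, define
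$$\psi(\xi)=\sum_{j\ge1}\frac{\beta^{2j}(1-\alpha^{2j})\xi^{qj}+\alpha^{2j}(1-\beta^{2j})\xi^{-qj}}{j(1-\alpha^{2j}\beta^{2j})},\qquad Z(\xi)=\Big(\frac a\xi\Big)^p(1-\xi^q)e^{\psi(\xi)}.$$
Comparing Fourier series gives $\operatorname{Re}\psi=-\log|1-\xi^q|$ on $|\xi|=a$ and $\operatorname{Re}\psi=-\log|1-\xi^{-q}|$ on $|\xi|=b$. Thus $|Z|=1$ on both circles, and $|Z|<1$ between them.

Reflection in these circles gives $|Z|>1$ for $a^2<|\xi|<a$ and for $b<|\xi|<b^2$. The level set $\{|Z|=1\}$ therefore has no crossings, so $Z'\ne0$ on it. On $|\xi|=1$ we have $|\psi|<\log2$, and hence $|Z|<t_0:=4a^p<\epsilon$.

*Step 2: Its fibers.* Let $t_1>1$ be the minimum of $|Z|$ on the boundary of $\mathcal A=\{a^{3/2}<|\xi|<b^{3/2}\}$. The winding numbers of $Z$ on the inner and outer circles are $-p$ and $s$. For $|z|<t_1$, the equation $Z(\xi)=z$ thus has $q$ roots in $\mathcal A$.

If also $|z|>t_0$, then $Z-z$ has winding number zero on $|\xi|=1$. Exactly $p$ roots then satisfy $|\xi|<1$, and we call them the inner roots. For $|z|=1$ all roots are simple. The inner ones have modulus $a$ and the others have modulus $b$.

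Let $\chi_z(\xi)$ and $\chi_z^-(\xi)$ be the monic polynomials formed from all roots and from the inner roots. Their coefficients are holomorphic on $|z|<t_1$ and on $t_0<|z|<t_1$, respectively, because power sums of the roots are contour integrals. They are real for real $z$.

*Step 3: The matrices.* Put $\mathbf e_i(\xi)=\mathrm{col}(1,\xi,\dots,\xi^{i-1})$. Let $\Gamma(z)$ be the companion matrix of $\chi_z$, so that $\Gamma\mathbf e_q(\xi)=\xi\mathbf e_q(\xi)$ at each root. Since $\chi_0=\xi^q-1$, we have $\Gamma(0)^q=I$.

Let the rows of $\tilde S(z)=\mathrm{col}(I_p,C(z))$ list the coefficients of the remainders of $1,\xi,\dots,\xi^{q-1}$ modulo $\chi_z^-$. Then $\tilde S\mathbf e_p(\xi)=\mathbf e_q(\xi)$ at each inner root. On $|z|=1$, the Vandermonde matrices of all roots and of the inner roots have uniformly bounded inverses, by simplicity and compactness. Therefore
$$\|\Gamma^{qj}\|\le Kb^{qj},\qquad\|\Gamma^{qj}\tilde S\|\le Ka^{qj},\qquad |z|=1. \tag{7}$$

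Write $C(z)=\sum_{i\ge0}C_iz^{-i}+C^+(z)$, where $C^+$ is holomorphic on $|z|<t_1$ and $C^+(0)=0$. Cauchy's estimate on $|z|=\epsilon$ gives $\|C_i\|=O(\epsilon^i)$. This defines $S$, and
$$\tilde S=\Xi S,\qquad \Xi=\begin{bmatrix}I&0\\C^+&I\end{bmatrix}.$$

*Step 4: Normalization and truncation.* Let $Q^{(j)}$ be the Taylor polynomial of degree $N-1$ of $(\Gamma^{qj}\Xi)^{-1}$ at zero. Since $\Gamma^q=I+O(z)$, this inverse is bounded uniformly in $j$ on a disc of radius $c/j$. Hence $\|Q^{(j)}\|_*\le Kj^{N-1}$.

Put $\tilde P=Q^{(j)}\Gamma^{qj}\Xi=I+O(z^N)$, and fix $1<t_2<\min\{t_1,1/t_0\}$. On $|z|=t_2^{\pm1}$, both $\tilde P$ and $\tilde PS$ have norm at most $K^j$. For a large enough fixed integer $K_3$, their coefficients with $|k|>K_3j$ therefore have total norm at most $a^{qj}$.

By the Cauchy–Schwarz inequality and Parseval's identity, the remaining coefficients have total norm at most $K\sqrt j$ times the maximum on $|z|=1$. Let $P^{(j)}$ be the truncation of $\tilde P$ to degree $K_3j$. Then (7) and $\|S\|_*<\infty$ give (5). ∎

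#### 2) Proof of Theorem 3

The degree $d$ of $\theta$ is at least two, since an expanding affine map cannot preserve $\mathcal I$. We use three classical facts about polynomials of degree at least two [14, §§8–10].

- *Poincaré.* If $\theta^\kappa(x_*)=x_*$ with multiplier $\lambda$ and $|\lambda|>1$, there is an entire $\Theta$ with $\Theta(0)=x_*$, $\Theta'(0)\ne0$ and $\theta^\kappa(\Theta(t))=\Theta(\lambda t)$. It can be taken real when $\theta$ and $x_*$ are real.
- *Böttcher.* There is a conformal map $\Psi$ between neighborhoods of infinity, fixing infinity, with $\theta(\Psi(w))=\Psi(w^d)$.
- *Fatou.* An orbit that converges to a fixed point with multiplier in $[0,1]$, without landing on it, lies in an attracting or parabolic basin. An invariant component of such a basin is bounded, is simply connected, and contains a critical point.

Take a repelling point $x_*\in\mathcal I$ of period $\kappa$, doubling $\kappa$ if necessary so that $\lambda>1$. Choose the sign of $t$ so that $\Theta(t)\in\mathcal I$ for small $t>0$, and hence for all $t\ge0$. Define complete orbits of $\theta$ by
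$$\eta_{\kappa i+j}(t)=\theta^j(\Theta(\lambda^it)),\qquad i\in\mathbb Z,\quad 0\le j<\kappa.$$
With $\mu=\lambda^{1/\kappa}$, we have $\eta_k(t)-\eta_k(0)=O(\mu^k)$ as $k\to-\infty$, locally uniformly in $t\in\mathbb C$.

For $t\ge0$ and any input sequence, the formula
$$x_{2,k}=\sum_{i\ge1}A^{i-1}\big(\nu(\eta_{k-i}(t))+Bu_{k-i}\big)$$
completes $\eta(t)$ to a trajectory of (6). It lies in $\mathcal X$, being a limit of trajectories started in $\mathcal X$ at ever earlier times. Suppose, for a contradiction, that $\inf_T\Delta_T(0)=0$.

*Step 1: The dictionary is affine in $x_2$.* Consider a finite linear combination of complete trajectories whose combined input is zero. If its augmented output vanishes for all sufficiently negative times, it vanishes identically. Otherwise its first nonzero sample would bound $\Delta_T(0)$ below for every $T$.

By controllability, an input supported on $[-n,-1]$ and depending linearly on a small vector $e$ shifts $x_{2,0}$ by $e$. Denote the resulting trajectory over $\eta(t)$ by $[t,e]$. Apply the preceding observation to
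$$[t,e+e']-[t,e]-[0,e']+[0,0].$$
Evaluate at time zero and differentiate in $e'$ at $e'=0$. This shows that $\partial\phi/\partial x_2$ is constant on a set with nonempty interior. Since $\phi$ is polynomial, $\phi(x)=\phi_1(x_1)+\bar Cx_2$.

*Step 2: Reduction to a determinant.* For $j\ge1$, let $F_j$ be the Faber polynomial, the unique polynomial with
$$F_j(\Psi(w))=w^j+O(1/w).$$
It has degree $j$, and uniqueness gives $F_j\circ\theta=F_{dj}$. Thus $x_1$ and the entries of $\nu$ and $\phi_1$ are combinations of constants and of functions $F_j\circ\theta^i$. Here $j$ ranges over a finite set $\mathcal J$ of positive integers not divisible by $d$. Put
$$W_j(t,z)=\sum_{k\in\mathbb Z}\big[F_j(\eta_k(t))-F_j(\eta_k(0))\big]z^k,\qquad 1/\mu<|z|<1.$$

For the zero-input trajectories over $\eta(t)$ and $\eta(0)$, we have
$$\sum_k(v_k-v_k')z^k=R(z)\,\mathrm{col}\big(W_j(t,z)\big)_{j\in\mathcal J},$$
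where $R$ is rational, independent of $t$, and has no pole in $0<|z|<1$. Indeed, composition with $\theta$ multiplies a series by $z^{-1}$, and the series of $x_2$ is $z(I-zA)^{-1}$ times that of $\nu$. Also $R\ne0$, because $x_1$ is an entry of $v$.

Choose an integer $i_0$ such that $z^{i_0}R$ is holomorphic and nonzero at zero. Suppose that $W=[W_j(t_i,z)]_{j,i\in\mathcal J}$ has $\det W\not\equiv0$ for some positive $t_i$. With $P$ from Lemma 2, the coefficients of $Pz^{i_0}RW$ have norm at most $2|\mathcal J|\Delta_T(0)$. Lemma 3, applied to $Pz^{i_0}R$, then bounds $\Delta_T(0)$ below uniformly in $T$. Hence we must have
$$\det[W_j(t_i,z)]\equiv0\qquad\text{for all }t_i>0. \tag{8}$$

*Step 3: Two pasts with the same future.* We find a segment $\Sigma\subset\mathbb C$ and two different holomorphic inverse branches $\tau,\tau'$ of $\Theta$ near $\Sigma$ such that the identity in (8) holds for all $t_i\in\tau(\Sigma)\cup\tau'(\Sigma)$. If $\Theta$ is not monotone on $(0,\infty)$, take the real branches on the two sides of a local extremum.

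Otherwise $\Theta(t)$ converges strictly monotonically, as $t\to\infty$, to a fixed point of $\theta^\kappa$. Its multiplier lies in $[0,1]$. So $\Theta((0,\infty))$ lies in a $\theta^\kappa$-invariant basin component $\mathcal B$. Let $\Omega$ be the component of $\Theta^{-1}(\mathcal B)$ that contains $(0,\infty)$. Then $\lambda\Omega\subseteq\Omega$. Forward orbits from $\mathcal B$ are uniformly bounded, so $W_j(\cdot,z)$ is holomorphic on $\Omega$, and (8) extends to all $t_i\in\Omega$.

The open set $\Theta(\Omega)$ is dense in $\mathcal B$. If it were not, take a Riemann map $\varphi$ from $\mathcal B$ to the unit disc whose zero lies outside $\overline{\Theta(\Omega)}$. The function $-\log|\varphi\circ\Theta|$ is positive, bounded and harmonic on $\Omega$, and tends to zero at $\partial\Omega$. Extended by zero, it is bounded and subharmonic on $\mathbb C$, hence constant. This forces $\Omega=\mathbb C$ and makes $\Theta$ bounded, which is false.

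If $\Theta$ were injective on $\Omega$, the functional equation would make $\theta^\kappa$ injective on the open dense set $\Theta(\Omega)$. This is impossible near a critical point in $\mathcal B$. So $\Theta$ is not injective on $\Omega$. Being an open map, it has two inverse branches into $\Omega$ over some disc, as required.

*Step 4: Continuation to infinity.* Put $X_k(x)=\eta_{-k}(\tau(x))$ and $X_k'(x)=\eta_{-k}(\tau'(x))$. These are branches of $\theta^{-k}$. Since $\Theta$ is injective near zero, $X_{k_0}\not\equiv X_{k_0}'$ for some $k_0$. The two orbits agree from time zero on. With $\zeta=1/z$, it follows that
$$W_j(\tau(x),z)-W_j(\tau'(x),z)=\sum_{k\ge1}\big[F_j(X_k(x))-F_j(X_k'(x))\big]\zeta^k.$$

By Step 3 and multilinearity, these vectors of power series, indexed by $x\in\Sigma$, lie in a hyperplane over the field $\mathbb C((\zeta))$. Thus they are annihilated by formal series $c_j=\sum_{i\ge0}c_{j,i}\zeta^i$ that do not depend on $x$ and are not all zero. The coefficient of $\zeta^M$ gives
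$$\sum_{j\in\mathcal J}\sum_{i=0}^{M-1}c_{j,i}\big[F_j(X_{M-i})-F_j(X_{M-i}')\big]=0. \tag{9}$$

This is an identity among finitely many algebraic functions. Continue it to a neighborhood of infinity along a path avoiding the critical values of $\theta^M$. There $X_M=\Psi(w)$ and $X_M'=\Psi(\omega w)$, where $\omega^{d^M}=1$. Different branches remain different under continuation, so $\omega^{d^{M-k_0}}\ne1$ when $M\ge k_0$. Identity (9) becomes
$$\sum_{j\in\mathcal J}\sum_{i=0}^{M-1}c_{j,i}\big(1-\omega^{jd^i}\big)w^{jd^i}=O(1/w).$$
The exponents $jd^i$ are distinct. Hence $c_{j,i}(1-\omega^{jd^i})=0$ for all $j\in\mathcal J$ and $i<M$.

Fix $j$ and $i$, and take $M=k_0+i+j$. If $\omega^{jd^i}=1$, the order of $\omega$ divides $\gcd(jd^i,d^M)$, which divides $d^{i+j}=d^{M-k_0}$. This is excluded. Therefore every $c_{j,i}$ is zero, a contradiction. ∎

### B. Auxiliary technical discussions

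#### 1) Proof of Lemma 1

Consider one row of a linear predictor. Let $\varepsilon$ be its largest noise-free residual and $a$ its coefficient vector on $v_{\rm ini}$. Its worst-case error is $\varepsilon+\sigma\|a\|_1$. Combining the residuals with an admissible $g$ shows that this number bounds the corresponding entry of $V_{\rm F}g$.

For the second statement we use Auerbach's argument. The trajectories form a compact set spanning a space of dimension $l\le(m+q)L$. Choose $l$ of them that span the largest volume. By Cramer's rule, every trajectory has coefficients of modulus at most one in this basis.

In the third statement, feasibility follows from richness. For the upper bound, append the true trajectory to the library with coefficient $-1$ and divide all coefficients by $1+2\gamma$. For the lower bound, rewrite any combination admissible in (2) in the given library, with $\ell_1$ norm at most $\gamma$. Adding it to an exact representation of a trajectory gives a feasible vector whose error is the future part of that combination. ∎

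#### 2) Proof of Proposition 1

Let $x_*$ be the equilibrium. The strong unstable manifold theorem for maps [15, §5] gives a local manifold of positive dimension whose points have backward orbits converging exponentially to $x_*$. Pairing such an orbit with $x_*$ gives $r\ge1$ when $y=x$.

Orbits are countable, so we can choose complete orbits $x^1,\dots,x^p$ of this kind such that $x_0^j\ne x_*$ lies on none of $x^1,\dots,x^{j-1}$. For a positive $t$ in their common annulus, the functionals
$$\mathcal L_j(\varphi)=\sum_kt^k\big(\varphi(x_k^j)-\varphi(x_*)\big)$$
are continuous in the Lipschitz norm.

Let $\varphi_i$ be a bump of height one whose support shrinks to $x_0^i$. Each orbit meets this support at only finitely many negative times. By dominated convergence, $[\mathcal L_j(\varphi_i)]$ tends to a triangular matrix with diagonal entries at least one. Thus $h_0\mapsto\det[\mathcal L_j(h_{0,i})]$ is a nonzero continuous polynomial. It is nonzero on an open dense set, and there $r=p$. ∎

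## References

[1] X. Shang, J. Cortés, and Y. Zheng, "Willems' fundamental lemma for nonlinear systems with Koopman linear embedding," arXiv:2409.16389, 2024.

[2] J. C. Willems, P. Rapisarda, I. Markovsky, and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] M. Korda and I. Mezić, "Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control," *Automatica*, vol. 93, 2018.

[4] X. Shang, M. Haseli, J. Cortés, and Y. Zheng, "On the existence of Koopman linear embeddings for controlled nonlinear systems," arXiv:2602.14537, 2026.

[5] A. Taghieh and S. Park, "Stability guarantees for data-driven predictive control of nonlinear systems via approximate Koopman embeddings," arXiv:2603.17089, 2026.

[6] J. Heeg and K. Worthmann, "Limitations of LTI Koopman modeling for nonlinear control systems," arXiv:2604.25290, 2026.

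[7] Z. Liu, N. Ozay, and E. D. Sontag, "Properties of immersions for systems with multiple limit sets with implications to learning Koopman embeddings," arXiv:2312.17045, 2023.

[8] P. Koltai and P. Kunde, "A Koopman–Takens theorem: Linear least squares prediction of nonlinear time series," arXiv:2308.02175, 2023.

[9] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Mathematica*, vol. 98, 1957.

[10] Y. Chen, J. Karlsson, and T. T. Georgiou, "The role of the time-arrow in mean-square estimation of stochastic processes," arXiv:1507.08334, 2015.

[11] R. G. Douglas, H. S. Shapiro, and A. L. Shields, "Cyclic vectors and invariant subspaces for the backward shift operator," *Annales de l'Institut Fourier*, vol. 20, 1970.

[12] O. Perron, "Über diophantische Approximationen," *Mathematische Annalen*, vol. 83, 1921.

[13] C. A. Micchelli and T. J. Rivlin, "A survey of optimal recovery," in *Optimal Estimation in Approximation Theory*. Plenum, 1977.

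[14] J. Milnor, *Dynamics in One Complex Variable*, 3rd ed. Princeton University Press, 2006.

[15] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583. Springer, 1977.
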